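# Which Trajectories Can a GFlowNet Contrast?

Claude

*Autonomous unpublished manuscript*

## Abstract

The contrastive balance (CB) and aggregating balance (AB) losses train a GFlowNet on pairs of trajectories. All fully supported distributions over pairs give the same minimizer, so this distribution appears to be a free choice that can be spent on exploration. However, once it depends on the policy being trained, the updates need not minimize anything. We determine exactly which *pairing schemes* lead training to the target regardless of the parametrization: their second moment must be a Hessian, up to a scalar factor. We then show that convergence has a price. On a tree, a convergent scheme cannot guarantee more exploration around the current mode than a scheme that ignores the policy, and our bound has the optimal constant. For binary sequences of length $H$, every convergent scheme can be made to wait $2^{H-3}$ pairs on average before noticing a reward one letter away from the mode, whereas $\epsilon$-mixing needs $O(H)$. We also classify the convergent schemes with independent trajectories and give a convergent replacement for the sampler of embarrassingly parallel GFlowNets.

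## I. Introduction

Generative flow networks (GFlowNets; Bengio et al., 2021) learn to sample compositional objects in proportion to a reward. To combine GFlowNets trained on different machines, da Silva et al. (2024) introduced the AB loss and its single-machine counterpart, the CB loss. Unlike trajectory balance (TB; Malkin et al., 2022), these losses compare two trajectories. They therefore come with a new design choice, a distribution $\nu$ over pairs, and they identify the correct policy whenever $\nu$ has full support.

Nonetheless, a correct minimizer does not make a correct training procedure. In practice $\nu$ follows the current policy, and gradients are not propagated through it. Two cases are well understood. If $\nu$ is frozen, training minimizes a fixed quadratic loss. If both trajectories are drawn independently from the current policy, it minimizes a Kullback–Leibler (KL) divergence (Richter et al., 2020; Malkin et al., 2023; da Silva et al., 2024). Exploratory samplers lie between these cases, since they follow the policy for a while and then deviate from it.

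We ask which choices of $\nu$ keep training convergent, and how much exploration they allow. There is reason for optimism, because the two trajectories can be coupled in any way and a suitable coupling might cancel the harm done by exploration. We show that the convergent schemes do form an infinite-dimensional family. Yet on trees none of them can reliably inspect the neighbors of its own mode.

Our **contributions** are:

1. We give a necessary and sufficient condition for a pairing scheme to be convergent, on any state graph with at least three free policy parameters. Every convergent scheme descends a Bregman divergence. Every other scheme admits attracting cycles for almost every target.
2. We prove a sharp limit on local exploration that holds for all convergent schemes on trees, however the two trajectories are coupled.
3. We describe the convergent schemes explicitly for independent trajectories and for TB on trees, decide the status of the usual exploration rules, and repair the sampler of da Silva et al. (2024).

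## II. Preliminaries

**Notation.** The state graph is a finite directed acyclic graph with source $s_o$ and sink $s_f$. Every state lies on a complete trajectory, and $\mathcal T$ is the set of these trajectories. A state is *branching* if it has at least two children. We call the graph a *tree* if each terminal state is reached by exactly one trajectory. Forward policies $p$ are positive on all edges, and $p(\tau)$ is the induced law on $\mathcal T$. Smooth means $C^\infty$.

Let $E$ be the space of functions $\tau\mapsto\sum_{e\in\tau}a(e)$, with real edge weights $a$, taken modulo constants. The map $p\mapsto\ell=\log p$ identifies the forward policies with $E$. Indeed, the law proportional to $e^{\ell(\tau)}$ is generated by $p(s'|s)=e^{a(s,s')}h(s')/h(s)$, where $h(s)$ sums the exponentiated weights of the paths from $s$ to $s_f$. We assume throughout that
$$n:=\dim E=\sum_{s\ne s_f}(\operatorname{outdeg}(s)-1)\ge3 .$$
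On a tree, $E$ is $\mathbb R^{\mathcal T}$ modulo constants.

**Contrastive and aggregating balance.** Fix a backward policy $p_B$, and let $x$ be the terminal state of $\tau$. The targets for a reward $R>0$ and for $N$ clients are, respectively,
$$r(\tau)=\log\big(R(x)\,p_B(\tau|x)\big),\qquad r(\tau)=\log p_B(\tau|x)+\sum_{i=1}^N\log\frac{p_F^{(i)}(\tau)}{p_B^{(i)}(\tau|x)} .$$
Both lie in $E$, and each ranges over all of $E$ as its ingredients vary. With $V=\ell-r$, the CB and AB losses both read
$$\mathcal L(\tau,\tau')=\big(V(\tau)-V(\tau')\big)^2 .$$

**Pairing schemes.** A *pairing scheme* is a smooth map $\ell\mapsto\nu_\ell$ from policies to fully supported distributions on $\mathcal T^2$. Its *contrast form* is the following inner product on $E$:
$$G_\ell(v,v')=\mathbb E_{\nu_\ell}\big[(v(\tau)-v(\tau'))\,(v'(\tau)-v'(\tau'))\big].$$
For a smooth model $\ell=\varphi(\theta)$, the expected update with infinitesimal steps is
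$$\dot\theta=-\tfrac12\,\mathbb E_{\nu_\ell}[\nabla_\theta\mathcal L]=-D\varphi(\theta)^{\top}\omega_r(\ell),\qquad \omega_r(\ell):=G_\ell(\ell-r,\cdot).\tag{1}$$

**Problem statement.** A *full parametrization* is a diffeomorphism $\varphi:\mathbb R^n\to E$. Tabular logits with one reference action per state are an example. Such a model represents every policy, and the only equilibrium of (1) is $\varphi^{-1}(r)$. Hence a failure cannot be blamed on limited capacity or on local minima.

We call a scheme **convergent** if, for every target and every full parametrization, every solution of (1) that is bounded for $t\ge0$ tends to $\varphi^{-1}(r)$. Our goal is to find all convergent schemes and to measure how much they can explore.

## III. Method

Section III.1 characterizes the convergent schemes, and Section III.2 uses the characterization to bound their exploration. Proofs are in Appendix A.

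### III.1 Convergent pairing schemes

**Theorem III.1 (Convergence condition).** *For a pairing scheme, the following are equivalent.*

1. *The scheme is convergent.*
2. *For every target $r$, there are smooth functions $\Phi_r$ and $c_r>0$ on $E$ such that $\omega_r=c_r\,d\Phi_r$.*
3. *There are smooth functions $\Psi$ and $c>0$ on $E$ such that*
$$G_\ell=c(\ell)\,\nabla^2\Psi(\ell)\quad\text{for all }\ell.\tag{2}$$

*If they hold, one can take $c_r=c$ and the Bregman divergence*
$$\Phi_r(\ell)=\Psi(r)-\Psi(\ell)-d\Psi_\ell(r-\ell).\tag{3}$$
*If they fail, then for Lebesgue-almost every target there is a full parametrization under which (1) has a hyperbolic attracting periodic orbit.*

The theorem leaves no middle ground. Under (2), the objective (3) is non-increasing along (1) for every smooth model, including one that cannot represent the target. Without (2), there is a fully expressive model in which an open set of initializations never approaches the target. Hyperbolicity makes this failure persist under small smooth changes of the target, the scheme and the model.

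The two known cases are instances of (2). Frozen schemes have a quadratic $\Psi$. Independent on-policy pairs have $\Psi=2\log\sum_\tau e^{\ell(\tau)}$ up to a linear term, and (3) is then twice the KL divergence.

On a tree, write $w_\ell(\tau,\tau')=\nu_\ell(\tau,\tau')+\nu_\ell(\tau',\tau)$ for $\tau\neq\tau'$. The matrix of $G_\ell$ is the graph Laplacian with weights $w_\ell$. Comparing off-diagonal entries in (2) gives the following description.

**Corollary III.2 (Convergent schemes on trees).** *A scheme on a tree is convergent if and only if there are smooth functions $\Psi$ and $c>0$ on $\mathbb R^{\mathcal T}$, both invariant under adding a constant to $\ell$, such that*
$$w_\ell(\tau,\tau')=-c(\ell)\,\frac{\partial^2\Psi}{\partial\ell_\tau\,\partial\ell_{\tau'}}\quad\text{for all }\tau\ne\tau'.$$

Convergent schemes are thus generated by submodular functions. For example, each pair may be weighted by any smooth positive function of its own log-odds $\ell_\tau-\ell_{\tau'}$. When the trajectories are independent, the condition can be solved completely.

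**Theorem III.3 (Independent pairs).** *On a tree, the scheme $\nu_\ell=\mu_\ell\otimes\mu_\ell$ is convergent if and only if there are a smooth $\lambda:\mathbb R^{\mathcal T}\to\mathbb R$ and smooth functions $W_\tau$ on open intervals, with $W_\tau'>0$, such that for all $\ell$*
$$\sum_\tau W_\tau\big(\ell_\tau-\lambda(\ell)\big)=0,\qquad \mu_\ell(\tau)\propto W_\tau'\big(\ell_\tau-\lambda(\ell)\big).\tag{4}$$
*In that case, $\nabla\lambda=\mu$.*

In words, a trajectory may be favored according to its own probability, measured against one global threshold. The rest of the policy enters only through that threshold and the normalization. This suggests that a trajectory cannot be favored merely for being *near* a probable one. We next prove this for arbitrary couplings.

### III.2 The price of convergence

Suppose that, whenever the policy concentrates on a trajectory $\tau_i$, we would like to test a set $S_i$ of alternatives to it. A pair carries information about a common error on $S_i$ only if exactly one of its members lies in $S_i$. Let $\kappa_i(\ell)$ be the probability of this event under $\nu_\ell$.

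**Theorem III.4 (Limit on local exploration).** *On a tree, let $S_1,\dots,S_J$ be disjoint nonempty sets of trajectories, with $J\geq2$, and let $\tau_1,\dots,\tau_J$ lie outside their union. For every convergent scheme and all $D,m>0$, there are an index $i$ and a policy $p$ such that*
$$D\le\log\frac{p(\tau_i)}{p(\tau)}\le(2m+3)D\quad\text{for all }\tau\ne\tau_i,$$
*and*
$$\kappa_i(\log p)\le\frac2J\Big(1+\frac1m\Big).\tag{5}$$

The constant $2$ is optimal. Consider the frozen scheme that picks two distinct indices uniformly and one trajectory from each of the two sets. It has $\kappa_i=2/J$ for all $i$, and an arbitrarily small share of uniform pairs gives it full support. Letting $m\to\infty$ in (5), the supremum of the rates that convergent schemes can guarantee at all policies favoring $\tau_i$ by a margin $D$ is exactly $2/J$. Knowing the mode therefore gives no worst-case advantage.

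Moreover, the obstruction does not require extreme policies. For $m=1$, all log-odds against the mode lie within a factor of five of one another.

**Corollary III.5 (A missed neighbor).** *Consider left-to-right generation of binary sequences of length $H\ge2$. For every convergent scheme, there are a policy $p$ and a sequence $x$ with $p(x)\ge1-(2/e)^H$ for which the following holds.*

*Let $x'$ be $x$ with its last letter flipped, and let $R$ equal $p$ except for an arbitrarily large value at $x'$. In any model, stochastic gradient descent started at $p$ needs at least $2^{H-3}$ pairs in expectation to encounter a nonzero loss. Independent pairs from the stepwise $\epsilon$-mixture of Section IV.1, with $\epsilon=1/H$, need $O(H)$.*

Consequently, for large $H$, every scheme that tests this neighbor of the mode with probability at least $1/\mathrm{poly}(H)$ has the cycles of Theorem III.1.

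## IV. Case studies

We now apply these results to concrete samplers. All findings in this section are proved; we report no numerical experiments.

### IV.1 Mixing and tempering

**Scheme description.** Algorithm 1 of da Silva et al. (2024) draws the two trajectories independently from an equal mixture of the current and uniform policies. Mixing can be done at each step or once per trajectory, and we treat both. We also treat stepwise tempering, the other exploration rule mentioned in that work.

**Results.** None of the three is convergent.

**Proposition IV.1 (Usual exploration rules).** *Let $\epsilon\in(0,1)$ and $\alpha\notin\{0,1\}$. The scheme $\mu\otimes\mu$ is not convergent in the following cases.*

- *(a) $\mu(s'|s)=(1-\epsilon)p(s'|s)+\epsilon/\operatorname{outdeg}(s)$, on any graph in which some trajectory avoids some branching state.*
- *(b) $\mu(\tau)=(1-\epsilon)p(\tau)+\epsilon u(\tau)$, for a fixed fully supported $u$, on any tree.*
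- *(c) $\mu(s'|s)\propto p(s'|s)^\alpha$, on any tree with one branching state below another.*

Case (a) covers all five state graphs of da Silva et al. (2024): grids, multisets, sequences, phylogenies and Bayesian network structures.

### IV.2 Shared randomness

**Scheme description.** Draw a seed $z$ from a fixed law on a finite set. Given $z$, draw both trajectories independently from $\mu_z\propto u_z\,p^{\alpha_z}$, where the distribution $u_z$ and the real exponent $\alpha_z$ are fixed. One example draws a common prefix from a frozen policy, such as a client's, and completes it twice on-policy. A simpler one tosses the exploration coin once per *pair*:
$$\nu=(1-\epsilon)\,p\otimes p+\epsilon\,u\otimes u.\tag{6}$$

**Results.** Sharing the seed restores convergence on every graph.

**Proposition IV.2 (Shared seeds).** *Every fully supported scheme of this kind is convergent. For (6), with $u$ fully supported and $\epsilon\in(0,1)$, equation (1) is the gradient flow of*
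$$\Phi_r=2(1-\epsilon)\,\mathcal D_{KL}[p\,\|\,p_r]+\epsilon\operatorname{Var}_u(\ell-r),\qquad p_r\propto e^{r},$$
*and every solution tends to the target under every full parametrization.*

Scheme (6) has the same marginals as case (b) of Proposition IV.1. The coupling alone thus decides convergence, although it cannot overcome Theorem III.4. Appendix B shows that TB offers much less freedom.

## V. Conclusions

We characterized the pair distributions under which CB and AB training converges independently of the parametrization. They are those that descend a Bregman divergence. On trees, this property rules out guaranteed exploration around the current mode, so one has to choose between the two.

Our results have three limitations. They concern the expected update with a fixed backward policy. The cycles in Theorem III.1 occur in a parametrization that we construct, and we make no claim about any particular network. Finally, the impossibility results assume that the scheme depends only on the current policy, and do not cover samplers that consult the reward or keep a replay buffer.

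## A. Proofs

We use two standard results. Closed 1-forms on a vector space are exact (Poincaré's lemma). A hyperbolic attracting periodic orbit persists under perturbations of the vector field that are $C^1$-small near the orbit. We also use the following fact.

**(F)** In dimension at least three, a 2-form vanishes if its wedge product with every member of a spanning family of 1-forms vanishes.

To see this, take a basis $(\alpha_i)$ from the family. The coefficient of $\alpha_j\wedge\alpha_k$ is detected by any $\alpha_i$ with $i\notin\{j,k\}$.

### A.1 Proof of Theorem III.1

**Lemma A.1.** *If $\omega_r\wedge d\omega_r\equiv0$ for every $r$, then (2) holds.*

*Proof.* For a constant vector $v\in E$, define the 1-form $\alpha_v=G_\ell(v,\cdot)$. Then $\omega_{-tv}=\omega_0+t\alpha_v$, and the coefficient of $t^2$ in the hypothesis gives $\alpha_v\wedge d\alpha_v=0$.

Fix a basis $v_1,\dots,v_n$ and put $\alpha_i=\alpha_{v_i}$. These forms are a basis at every point, since $G$ is positive definite. From $\alpha_i\wedge d\alpha_i=0$ we obtain
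$$d\alpha_i=\eta_i\wedge\alpha_i,\qquad \eta_i=\sum_{k\ne i}h_{ik}\alpha_k,$$
with smooth coefficients. Taking $v=v_i+v_j$ gives
$$0=\alpha_i\wedge d\alpha_j+\alpha_j\wedge d\alpha_i=(\eta_i-\eta_j)\wedge\alpha_i\wedge\alpha_j .$$
Thus $h_{ik}$ has a common value $h_k$ over all $i\ne k$. The form $\eta=\sum_kh_k\alpha_k$ therefore satisfies $d\alpha_i=\eta\wedge\alpha_i$ for every $i$.

Differentiating gives $d\eta\wedge\alpha_i=0$, so $d\eta=0$ by (F). Write $\eta=d\log c$. Then $d(\alpha_i/c)=0$, so $\alpha_i=c\,dq_i$ for functions $q_i$. The Jacobian of $q$ is the symmetric matrix $G/c$. Hence $q=\nabla\Psi$ for some $\Psi$. ∎

**Lemma A.2.** *Let $\omega$ be a smooth 1-form on $E$ with $\omega\wedge d\omega\ne0$ at some point. Then there is a diffeomorphism $\varphi:\mathbb R^n\to E$ such that $\dot\theta=-D\varphi^\top\omega(\varphi(\theta))$ has a hyperbolic attracting periodic orbit.*

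*Proof.* At the given point, $d\omega$ does not vanish on $\ker\omega$. We can therefore choose affine coordinates $y$ centered there with $\omega(0)=dy_3$ and $d\omega(0)(\partial_1,\partial_2)=-2$. Writing $\omega=\sum_j g_j\,dy_j$, there is a quadratic form $Q$ such that
$$\sum_{i,j\le2}\partial_ig_j(0)\,y_i\,dy_j=dQ(y_1,y_2)-(y_1\,dy_2-y_2\,dy_1).$$
For $\delta>0$, define the diffeomorphism
$$A_\delta(X)=\big(\delta X_1,\ \delta X_2,\ \delta^2(X_3-Q(X_1,X_2)),\ \delta^2X_4,\dots,\delta^2X_n\big).$$
By Taylor's formula, as $\delta\to0$,
$$\delta^{-2}A_\delta^*\omega\longrightarrow\bar\omega:=dX_3-(X_1\,dX_2-X_2\,dX_1)$$
in $C^1$ on compact sets.

Next, write $\theta_1+\mathrm i\theta_2=\rho e^{\mathrm i\vartheta}$ and set
$$f=-\tfrac14(\rho^2-1)^2-\tfrac12\sum_{j\ge3}\theta_j^2 .$$
Define $X=B(\theta)$ by $X_1+\mathrm iX_2=(\theta_1+\mathrm i\theta_2)e^{\mathrm i(\theta_3+f)}$ and $X_j=\theta_j$ for $j\ge3$. The rotation angle is smooth and depends only on quantities that $B$ preserves, so $B$ is a diffeomorphism. We have
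$$B^*\bar\omega=d\theta_3-\rho^2(d\vartheta+d\theta_3+df).$$
The Euclidean vector field dual to $-B^*\bar\omega$ is
$$\dot\vartheta=1,\qquad\dot\rho=-\rho^3(\rho^2-1),\qquad\dot\theta_3=\rho^2-1-\rho^2\theta_3,\qquad\dot\theta_j=-\rho^2\theta_j\quad(j\ge4).$$
The circle $\rho=1$, $\theta_3=\dots=\theta_n=0$ is a periodic orbit with transverse exponents $-2,-1,\dots,-1$.

Take $\varphi=A_\delta\circ B$. Its training field, multiplied by the constant $\delta^{-2}$, converges to the field above in $C^1$ near the circle. The orbit therefore persists for small $\delta$. ∎

We now prove the theorem.

*Condition 3 implies condition 2.* Differentiating (3) gives $d\Phi_r=\nabla^2\Psi(\ell)(\ell-r,\cdot)=\omega_r/c$.

*Condition 2 implies condition 1.* Along (1), we have $\frac{d}{dt}\Phi_r=-\|\dot\theta\|^2/c_r$. The limit set of a bounded solution is nonempty and invariant, and $\Phi_r\circ\varphi$ is constant on it. It therefore consists of equilibria, and $\varphi^{-1}(r)$ is the only one.

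*Failure of condition 3 produces cycles.* By Lemma A.1, there are $\ell_0$ and $r_0$ with $(\omega_{r_0}\wedge d\omega_{r_0})(\ell_0)\ne0$. The coefficients of $(\omega_r\wedge d\omega_r)(\ell_0)$ are polynomials in $r$, so this form is nonzero for almost every $r$. Lemma A.2 gives the periodic orbit, which also violates condition 1. ∎

### A.2 Proof of Theorem III.3

Here the matrix of $G$ is $2(\operatorname{diag}\mu-\mu\mu^\top)$.

Suppose (4) holds. Differentiating its first identity gives $\nabla\lambda=\mu$, and hence $\lambda(\ell+t\mathbf 1)=\lambda(\ell)+t$. The map $q_\tau=W_\tau(\ell_\tau-\lambda)$ has Jacobian
$$\Big(\sum_\tau W'_\tau\Big)(\operatorname{diag}\mu-\mu\mu^\top).$$
This matrix is symmetric, so $q=\nabla\Psi$. Since $\sum_\tau q_\tau=0$, the function $\Psi$ is well defined on $E$, and (2) follows.

Conversely, assume (2). Lift $\Psi$ to $\mathbb R^{\mathcal T}$ and let $q=\nabla\Psi$. Put $\gamma=\sum_\tau\mu(\tau)\,d\ell_\tau$ and $\beta_\tau=d\ell_\tau-\gamma$. Then
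$$dq_\tau=\frac{2\mu(\tau)}{c}\,\beta_\tau .\tag{7}$$
In particular, $\beta_\tau\wedge d\beta_\tau=0$. The forms $\beta_\tau$ descend to $E$, span its dual, and have the common derivative $-d\gamma$. By (F), $\gamma$ is closed, so $\gamma=d\lambda$. The function $\lambda$ is increasing in each coordinate and satisfies $\lambda(\ell+t\mathbf 1)=\lambda(\ell)+t$.

Let $y_\tau=\ell_\tau-\lambda$, which is a function on $E$. We claim that its level sets are connected. Fix the representatives with $\ell_\tau=0$. Then $y_\tau$ has a negative derivative in every remaining coordinate. Every line in the direction $(1,\dots,1)$ of these coordinates passes coordinatewise below and above any given point. It therefore meets each nonempty level set exactly once, and transversally. Each level set is thus a continuous graph over a hyperplane.

By (7), $q_\tau$ is constant on these level sets. Hence $q_\tau=W_\tau(y_\tau)$, with $W_\tau$ smooth and $W_\tau'(y_\tau)=2\mu(\tau)/c>0$. Together with $\sum_\tau q_\tau=0$, this is (4). ∎

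### A.3 Proof of Theorem III.4

We have no control over the factor $c$, which may vary arbitrarily fast. We therefore compare averages over $J$ boxes of policies, chosen so that $c$ never needs to be estimated.

**A comparison principle.** Let $q=\nabla\Psi$ be given by Corollary III.2. The derivative of $q_\tau$ in a direction $v$ is
$$\frac1c\sum_{\tau'\ne\tau}w(\tau,\tau')\,(v_\tau-v_{\tau'}).\tag{8}$$
Integrating along a segment shows that $q_\tau(\ell')\ge q_\tau(\ell)$ if $\ell'-\ell$ attains its maximum at $\tau$. The reverse inequality holds if it attains its minimum there.

Put $Q_k=\sum_{\tau\in S_k}q_\tau$. By (8), the derivative of $Q_k$ along the indicator of $S_k$ is $\kappa_k/c$.

**The boxes.** Let $U$ be uniform on $[-1,1]^J$. Set $a_{ii}=m$, and $a_{ik}=m+1$ for $k\ne i$. Define
$$\ell^i_\tau(U)=\begin{cases}D,&\tau=\tau_i,\\ D\,(a_{ik}U_k-m-1),&\tau\in S_k,\\ 0,&\text{otherwise.}\end{cases}$$
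All coordinates other than $\tau_i$ lie in $[-(2m+2)D,\,0]$, so $\ell^i(U)$ satisfies the required bounds on the log-odds. Let
$$h_{ik}=\mathbb E\left[\frac{\kappa_k(\ell^i(U))}{c(\ell^i(U))}\right],$$
which is positive by full support. Integrating over $U_k$ first gives
$$2D\,a_{ik}\,h_{ik}=\mathbb E\Big[\,Q_k(\ell^i)\big|_{U_k=1}-Q_k(\ell^i)\big|_{U_k=-1}\Big].\tag{9}$$

**Comparing two boxes.** Let $k\ne i$. Every coordinate of $\ell^i(U)-\ell^k(U)$ lies in $[-D,D]$, and those in $S_k$ equal $DU_k$. The latter are maximal when $U_k=1$ and minimal when $U_k=-1$. By the comparison principle,
$$Q_k(\ell^i)\ge Q_k(\ell^k)\ \text{ if }U_k=1,\qquad Q_k(\ell^i)\le Q_k(\ell^k)\ \text{ if }U_k=-1 .$$
Substituting into (9) yields
$$h_{ik}\ge\frac m{m+1}\,h_{kk}.\tag{10}$$
This also holds trivially for $k=i$.

**Conclusion.** Let $\kappa_*$ be the minimum of $\kappa_i(\ell^i(U))$ over $i$ and $U$, which is attained by compactness. A pair meets at most two of the sets, so $\sum_k\kappa_k\le2$. Hence, at every $\ell^i(U)$,
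$$\kappa_i\ge\frac{\kappa_*}2\sum_k\kappa_k .$$
Divide by $c$ and take expectations. For the index $i$ that minimizes $h_{ii}$, inequality (10) gives
$$h_{ii}\ge\frac{\kappa_*}2\sum_kh_{ik}\ge\frac{\kappa_*}2\cdot\frac{Jm}{m+1}\,h_{ii}.$$
Canceling $h_{ii}$ proves (5). ∎

### A.4 Proof of Corollary III.5

For each prefix $z\in\{0,1\}^{H-1}$, take $\tau_z=z0$ and $S_z=\{z1\}$. Apply Theorem III.4 with $J=2^{H-1}$, $m=1$ and $D=H$. We obtain $p$ and $x$ with $1-p(x)\le2^He^{-H}$, such that a pair contains $x'$ exactly once with probability at most $2^{3-H}$.

The residual $V$ is constant away from $x'$. Every other pair therefore has zero loss and zero gradient, and leaves the policy unchanged. The waiting time is geometric with mean at least $2^{H-3}$.

For the stepwise mixture with $\epsilon=1/H$, we have
$$\mu(x')\ge(1-\epsilon)^{H-1}p(x)\frac\epsilon2\ge\frac{p(x)}{2eH},\qquad\mu(x)\ge(1-\epsilon)^Hp(x)\ge\frac{p(x)}4 .$$
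The pair $(x,x')$ thus has probability $\Omega(1/H)$. ∎

### A.5 Proof of Proposition IV.1

**Case (a).** Suppose (2) holds, and let $\eta=d\log c$. The symmetry of $\nabla^3\Psi$ gives, for all $a,b\in E$,
$$(\partial_aG)(b,\cdot)-(\partial_bG)(a,\cdot)=\eta(a)\,G(b,\cdot)-\eta(b)\,G(a,\cdot).\tag{11}$$
We evaluate this identity in a limit where the policy makes only one random choice.

Let $s^*$ be an avoidable branching state. Along a path from $s_o$ to $s^*$, let $s_1$ be the first state from which $s^*$ cannot be avoided, possibly $s^*$ itself. Its predecessor $\bar s$ on this path has another child $s_2$ from which $s^*$ can be avoided.

Mark one outgoing edge at each state other than $\bar s$ and $s_f$, and let $e$ be an unmarked edge leaving $s^*$. Let $\tau_1,\tau_2$ share a prefix to $\bar s$, move to $s_1,s_2$ respectively, and then follow marked edges. Put
$$\xi(a)=a(\tau_1)-a(\tau_2),\qquad K=\ker\xi .$$
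Then $\dim K=n-1\ge2$, and the indicator $\mathbf 1_e$ of using $e$ lies in $K$.

Fix $t\in(0,1)$. Let $p$ approach the degenerate policy that follows marked edges and moves from $\bar s$ to $s_1,s_2$ with probabilities $t,1-t$. The limit $\mu_t$ of $\mu$ has full support on $\mathcal T$. It is affine in $t$, because a trajectory visits $\bar s$ at most once. Write $\mu_t=\mu_0+t\sigma$, and let $\Gamma_t=2\operatorname{Cov}_{\mu_t}$, which is positive definite on $E$.

Since $p(\tau)\propto e^{\ell(\tau)}$,
$$\partial_a\,p(s'|s)=p(s'|s)\,\big(\mathbb E_p[a\mid s\to s']-\mathbb E_p[a\mid s]\big).$$
In the limit, this equals $t(1-t)\xi(a)$ on $\bar s\to s_1$, its negative on $\bar s\to s_2$, and zero on all other edges. As $G$ is a polynomial in the transition probabilities, it follows that
$$G\to\Gamma_t,\qquad\partial_aG\to t(1-t)\,\xi(a)\,\Gamma_t',$$
where the prime denotes $d/dt$. Applying $G^{-1}$ to (11) shows that $\eta(a)b-\eta(b)a$ converges for all $a,b$. Hence $\eta$ has a limit $\eta_t$.

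For linearly independent $a,b\in K$, the limit of (11) gives $\eta_t(a)=\eta_t(b)=0$. So $\eta_t$ vanishes on $K$. Taking next $\xi(a)=1$ and $b\in K$ gives
$$t(1-t)\,\Gamma_t'(b,b)=\eta_t(a)\,\Gamma_t(b,b).$$
The polynomials $t\mapsto\Gamma_t(b,b)$, for nonzero $b\in K$, thus have the same logarithmic derivative on $(0,1)$. They are therefore positive multiples of one another.

Their coefficient of $t^2$ is $-2\sigma(b)^2$, where $\sigma(b)=\sum_\tau\sigma(\tau)b(\tau)$. Since $\dim K\ge2$, it vanishes for some nonzero $b\in K$, and hence for all. However,
$$\sigma(\mathbf 1_e)=(1-\epsilon)\,\mu_t(\text{visit }\bar s)\,\big[1-\mu_t(\text{visit }s^*\mid s_2)\big]\,\mu_t(e\mid s^*)>0,$$
a contradiction.

**Case (b).** Suppose the scheme is convergent. Theorem III.3 gives $\nabla\lambda=\mu$, so $\lambda(\log p)=\epsilon\,\mathbb E_u[\log p]$ up to a constant. Number four of the trajectories $1,2,3,4$. By (4), the ratio $\mu_1/\mu_2$ is determined by $\log p_1-\lambda$ and $\log p_2-\lambda$.

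Start from a policy with $p_1/u_1\ne p_2/u_2$ and $p_3/u_3\ne p_4/u_4$. The map
$$(p_3,p_4)\mapsto(p_3+p_4,\ u_3\log p_3+u_4\log p_4)$$
is locally invertible there. For small $t\neq0$, we can therefore multiply $p_1,p_2$ by $e^t$ and adjust $p_3,p_4$ so that the total mass stays one and $\lambda$ increases by $t$. Both determining quantities are unchanged. But
$$\frac{\mu_1}{\mu_2}=\frac{(1-\epsilon)e^tp_1+\epsilon u_1}{(1-\epsilon)e^tp_2+\epsilon u_2}$$
varies with $t$, a contradiction.

**Case (c).** Again, convergence gives $\nabla\lambda=\mu$. The derivative of $\lambda(\log p)$ with respect to the softmax logit of an edge $s\to s'$ is then
$$\mu(\text{visit }s)\,\big(\mu(s'|s)-p(s'|s)\big).\tag{12}$$
Let a branching state $\tilde s$ lie below a branching state $s$, and choose $p$ with $\mu(\cdot|\tilde s)\ne p(\cdot|\tilde s)$, which is possible since $\alpha\ne1$. For edges leaving $s$, (12) does not depend on the logits at $\tilde s$. For some edge leaving $\tilde s$, it has a nonzero derivative in a logit at $s$, since $\alpha\ne0$. This contradicts the symmetry of mixed partial derivatives. ∎

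### A.6 Proof of Proposition IV.2

We have $G=2\,\mathbb E_z\operatorname{Cov}_{\mu_z}$. Fix a trajectory $\tau_0$. If $\alpha_z\ne0$, then $2\operatorname{Cov}_{\mu_z}$ is the Hessian on $E$ of
$$\frac2{\alpha_z^2}\log\sum_\tau u_z(\tau)\,e^{\alpha_z(\ell(\tau)-\ell(\tau_0))}.$$
If $\alpha_z=0$, it is the Hessian of $\operatorname{Var}_{u_z}(\ell)$. Averaging over $z$ gives (2) with $c=1$.

For (6), substitution into (3) gives the stated objective. Its sublevel sets are compact, because $\operatorname{Var}_u$ is positive definite on $E$. So are their preimages under a full parametrization. All solutions are therefore bounded, and Theorem III.1 applies. ∎

## B. Additional theoretical results

On a tree, TB learns $y=\log p+\log Z\in\mathbb R^{\mathcal T}$ from single trajectories. These are drawn from a fully supported law $\mu$ that depends smoothly on $p$. The expected update has the form (1), with $G=\operatorname{diag}\mu$ and $r=\log R$. We define convergence as before, using full parametrizations of $y$.

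**Theorem B.1 (Convergent samplers for TB).** *TB on a tree is convergent if and only if $\mu(\tau)\propto u(\tau)\,p(\tau)^\alpha$ for a fixed $u>0$ and a fixed $\alpha\in\mathbb R$.*

*Proof.* Appendix A.1 uses only that $G$ is a smooth field of inner products on a vector space of dimension at least three. Convergence is therefore equivalent to $\operatorname{diag}\mu=c\,\nabla^2\Psi$.

In that case the mixed derivatives of $\Psi$ vanish, so $\mu(\tau)=c(y)\,g_\tau(y_\tau)$ for positive functions $g_\tau$. The ratios $\mu(\tau)/\mu(\tau')$ do not change under $y\mapsto y+t\mathbf 1$. Hence
$$(\log g_\tau)'(y_\tau)=(\log g_{\tau'})'(y_{\tau'})\quad\text{for all }y\text{ and }\tau\neq\tau',$$
and both sides equal a constant $\alpha$. This gives the stated form.

Conversely, take $\Psi=\sum_\tau\psi_\tau(y_\tau)$ with $\psi_\tau''(t)=u(\tau)e^{\alpha t}$. ∎

The convergent samplers for TB thus form a finite-dimensional family, in contrast to those for CB. Each of them yields a convergent scheme $\mu\otimes\mu$ by Proposition IV.2, so Theorem III.4 limits their exploration as well.

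## C. Related work

**GFlowNet training.** The closest earlier results are the on-policy gradient identities of Richter et al. (2020), Malkin et al. (2023) and da Silva et al. (2024). Each exhibits an objective for one sampler, whereas Theorem III.1 finds all pairing schemes that have one. Hu et al. (2026) analyze exploration through bounds on the motion of the sampler, and Brunswic (2026) studies convergence with a frozen backward policy. Dall'Antonia et al. (2026) show that differentiating through the sampler can create spurious stationary points. To our knowledge, neither a necessary and sufficient condition on the sampler nor a bound like Theorem III.4 has been published.

**Policy-dependent sampling.** Oscillation caused by such sampling is familiar in reinforcement learning (Gordon, 1996), and Nota and Thomas (2020) use mixed partial derivatives to show that a common update is not a gradient. In preference optimization, Chen et al. (2026) obtain oscillations from cyclic preferences. Shi et al. (2024) analyze particular pair samplers for tabular softmax policies. Their policy-guided sampler weights each pair by a function of its log-odds, so it belongs to the family in Corollary III.2.

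**Mathematical tools.** The alternative between an integrating factor and closed transverse curves goes back to Carathéodory (1909). The common form $\eta$ in Lemma A.1 is a standard device for pencils of integrable forms, and Lemma A.2 uses the usual rescaling to the Heisenberg contact form. The objectives (3) are matching losses in the sense of Auer et al. (1995). The potentials in Corollary III.2 are smooth L-convex functions (Murota, 2003), and the comparison principle in Appendix A.3 is their usual substitutes property. The laws (4) are escort distributions of deformed exponential families (Naudts, 2004), whose conformally Hessian geometry is known (Amari et al., 2012). The new part of Theorem III.3 is that no other independent sampler is convergent.
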